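# Diversifying Skyline Explanations in One Pass: The Exact Trade-off between Coverage and Cosine Diversity for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Che, Khan and Wu diversify explanations of graph neural networks by selecting $k$ subgraphs from a stream. Their objective adds node coverage to the sum of pairwise cosine distances, and they state a ratio of $1/2-\epsilon$. This paper determines what one pass can achieve for that objective when $k$ is large, the embeddings and arrival order are arbitrary, and the only constraint is the size $k$. We ask for a value of at least $a$ times the coverage term plus $b$ times the cosine term of every solution. The best pairs $(a,b)$ form an explicit curve from $(1/2,\,1/2)$ to $(\sqrt e/(2+\sqrt e),\,e/4)\approx(0.452,\,0.680)$. (1) When both terms have positive weight, every pair beyond the curve needs $\Omega(n/k^3)$ bits on streams of length $n$, even with randomization and unlimited time. (2) Every pair on the curve is attained, up to a factor $1-\epsilon$, by a deterministic algorithm that stores $O_\epsilon(k)$ subgraphs and finishes with an exhaustive search among them. In particular, the optimal ratios of the two terms, $1/2$ and $e/4$, cannot be achieved together.

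## I. Introduction

A skyline explanation [1] describes an output of a graph neural network by at most $k$ subgraphs that do well on several measures. To keep these subgraphs from resembling each other, Qiu et al. maximize

$$\mathsf{DivS}(S)=\underbrace{\alpha\,\mathsf{NCS}(S)}_{f(S)}+\underbrace{(1-\alpha)\sum_{\{g,g'\}\subseteq S}\mathsf{CD}(g,g')}_{D(S)},\qquad |S|\le k .$$

Here $\mathsf{NCS}(S)$ is the fraction of nodes covered by $S$, and $\mathsf{CD}$ is the cosine distance between the embeddings of two subgraphs. Their algorithm DSX reads the candidates once and is stated to have ratio $1/2-\epsilon$.

The argument for that ratio treats $D$ as submodular. However, the marginal contribution of a candidate to $D$ grows with the selected set. For arbitrary embeddings the algorithm itself has to change, because DSX never removes a selected subgraph.

**Example 1.** Let $\alpha=0$ and $k\ge2$. Give candidate $i\le k+2$ the planar unit vector at angle $\varphi_i=\lambda^{i-k-2}$, with $\lambda$ large. Consider a deterministic rule that only adds candidates and does not know the stream length. It must reject some $i\ge2$. End the stream there. The rule has value $O(k^2\varphi_i^2/\lambda^2)$, while candidates $1$ and $i$ give $\Omega(\varphi_i^2)$. Its ratio tends to $0$ as $\lambda$ grows. □

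Can another algorithm reach $1/2$, and how much more is possible? A single ratio hides the difference between the two terms, so we track them separately. An algorithm is an *$(a,b)$-approximation* if, on every stream, its output $S$ satisfies

$$\mathbb E\,\mathsf{DivS}(S)\ \ge\ a\,f(O)+b\,D(O)\quad\text{for every set $O$ of at most $k$ candidates.}$$

For $0\le\theta\le 1/2$ define

$$s_\theta=(1-\theta)e^{\theta},\qquad a_\theta=\frac{s_\theta}{1+s_\theta},\qquad b_\theta=\frac{(1-\theta)e^{2\theta}}2 .$$

The coefficient $a_\theta$ decreases with $\theta$, and $b_\theta$ increases.

| $\theta$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $a_\theta$ | 0.500 | 0.499 | 0.494 | 0.486 | 0.472 | 0.452 |
| $b_\theta$ | 0.500 | 0.550 | 0.597 | 0.638 | 0.668 | 0.680 |

**Contributions.** We show that, for large $k$ and arbitrary embeddings, this curve is the limit of one-pass diversification.

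(1) *A lower bound.* For fixed $\alpha\in(0,1)$, every pair beyond the curve requires $\Omega(n/k^3)$ bits (Theorem 1). For example, insisting on $1/2$ for coverage lowers the best cosine coefficient from $e/4$ to $1/2$.

(2) *A matching algorithm.* Every pair on the curve is attained up to a factor $1-\epsilon$ with $O_\epsilon(k)$ stored candidates, once $k=\Omega(\epsilon^{-5})$ (Theorem 5). The hidden constant is exponential in $\mathrm{poly}(1/\epsilon)$, and the final selection takes time exponential in $k$. The purpose of the algorithm is to show that the lower bound is exact.

**Related Work.** Three lines of work are closest.

*Streaming submodular maximization.* For $f$ alone, threshold algorithms give $1/2-\epsilon$ [2], [3]. Feldman, Norouzi-Fard, Svensson and Zenklusen [4] proved that beating $1/2$ needs $\Omega(n/k^3)$ memory, already for coverage functions. The node sets in our lower bound are a reparametrized version of their construction.

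*Max-sum diversification.* Offline, submodular value plus pairwise distances was studied for metrics by Borodin, Lee and Ye [5], and for distances of negative type, which include cosine distance, by Cevallos, Eisenbrand and Zenklusen [6]. The streaming coresets of [7] are nearly lossless for metric diversity, but their size is exponential in the doubling dimension.

*Enclosing balls.* After bounds of $(1+\sqrt2)/2$ and $1.22$ [8], [9], Giliberti, Hajiaghayi and Monemizadeh [10] showed that the one-pass threshold for the minimum enclosing ball is $2/\sqrt e$. The squared radius of that ball is the largest variance of a distribution on the points. The constant $e/4=(2/\sqrt e)^{-2}$ at one end of our curve is therefore theirs.

The barriers of [4] and [10] correspond to $a\le1/2$ and $b\le e/4$. What is new here is that the two interact, and the exact form of the interaction. Our algorithm also borrows threshold selection [2], branching over guesses [11], cascaded copies [12], and the follow-the-regularized-leader rule [13].

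## II. Streams and Diversity

**Streams.** A *candidate* is a subgraph together with a nonzero embedding vector. The $n$ candidates arrive in arbitrary order, and the algorithm finally names at most $k$ stream positions. We regard the candidates as having passed the verification and skyline tests of [1], so every set of at most $k$ is admissible.

In [1], an explanation should also $\epsilon$-dominate all other candidates in the explainability measures. Our algorithm does not enforce this. The lower bound is unaffected by it: assign to the positions pairwise incomparable measure vectors that agree within a factor $1+\epsilon$, and every nonempty set qualifies.

**Euclidean form.** Cosine distance is half the squared distance between the normalized embeddings. We identify a candidate with its embedding rescaled to length $\sqrt{(1-\alpha)k/2}$, keeping different positions distinct. Then

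$$D(S)=\frac1k\sum_{\{x,x'\}\subseteq S}\|x-x'\|^2 .$$

The function $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(Y\mid X)=f(X\cup Y)-f(X)$, and $\mathrm{OPT}$ for the optimal value of $\mathsf{DivS}$.

**Two standard facts.**

(F1) For nonnegative weights $\omega$ with total $|\omega|$ and weighted mean $m$,
$$\sum_{\{x,x'\}}\omega_x\omega_{x'}\|x-x'\|^2=|\omega|\sum_x\omega_x\|x-m\|^2,$$
and $m$ minimizes the last sum. Hence $D(Y)\le\sum_{x\in Y}\|x-z\|^2$ for every $z$ whenever $|Y|\le k$.

(F2) Order a set $Y$, and let $\phi_x$ be the marginal $f$-value of $x$ over its predecessors. Then $f(Y')\ge\sum_{x\in Y'}\phi_x$ for $Y'\subseteq Y$, with equality for $Y'=Y$. So if a random $Y'\subseteq Y$ misses each element with probability at most $p$, then $\mathbb Ef(Y')\ge(1-p)f(Y)$. A union bound on each pair also gives $\mathbb ED(Y')\ge(1-2p)D(Y)$.

## III. Limits of One-Pass Diversification

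**Theorem 1.** *Fix $\alpha\in(0,1)$ and $a,b\ge0$ such that no $\theta\in[0,1/2]$ has both $a\le a_\theta$ and $b\le b_\theta$. For all large $k$ and all sufficiently large multiples $n$ of $k$, every randomized one-pass $(a,b)$-approximation uses $\Omega(n/k^3)$ bits. This holds for connected subgraphs of a star with $O(k\log n)$ nodes and embeddings of dimension $O(\log n)$. For $\alpha=0$, the same holds whenever $b>e/4$. The constants depend only on $\alpha,a,b$.*

We plant a good solution among decoys, so that a small-memory algorithm returns only decoys. Early decoys cover almost nothing. Late decoys cover nodes but contribute less diversity, and the parameters make these two effects cancel.

### A. Hiding a Solution

Let $Z_1,\dots,Z_k$ be independent random variables, and let $g_1,\dots,g_k$ map $Z=(Z_1,\dots,Z_k)$ to candidates. The stream has $k$ blocks of $N=n/k$ candidates. In block $t$, a uniformly random position $I_t$ holds the *planted* candidate $g_t(Z)$. Every other position holds a *decoy*, obtained by evaluating $g_t$ with $Z_t,\dots,Z_k$ replaced by fresh independent copies.

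**Lemma 2.** *A one-pass algorithm with $\mu$ bits of memory outputs a planted position with probability at most $k/N+k\sqrt{\mu/N}$.*

**Proof.** Fix the algorithm's coins. In experiment $t$, blocks $1,\dots,t$ contain only decoys, although all the indices $I_i$ are still drawn. Experiment $0$ is the real one. In experiment $k$ the output is independent of the indices, so it hits one with probability at most $k/N$.

Compare experiments $t-1$ and $t$. Let $C$ consist of $Z_{<t}$, $I_{<t}$ and the memory before block $t$. In both experiments $C$ has the same law and is independent of $(Z_{\ge t},I_{\ge t})$. Generate block $t$ from independent copies $Z^{(1)},\dots,Z^{(N)}$ of $Z_{\ge t}$, and let $\Pi$ be the memory after that block.

In experiment $t$, the pair $(I_t,Z_{\ge t})$ is independent of $(C,\Pi)$. In experiment $t-1$ we may set $Z_{\ge t}=Z^{(I_t)}$. Since the copies are independent given $C$, the mutual information satisfies
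$$\mathrm I(\Pi;I_t,Z_{\ge t}\mid C)=\frac1N\sum_{i=1}^N\mathrm I(\Pi;Z^{(i)}\mid C)\le\frac\mu N .$$
By Pinsker's inequality, the two laws of $(C,\Pi,I_t,Z_{\ge t})$ are within total variation distance $\sqrt{\mu/N}$. Both experiments continue from this tuple in the same way. Sum over $t$. □

### B. The Embeddings

Fix $\theta\in(0,1/2]$ and an integer $L\ge1$. Put $y=e^{-\theta}>1/2$ and $\ell=2L\tanh(\theta/(2L))$. Then $0<\ell<1/2$, and $\ell\to\theta$ as $L\to\infty$.

Let $r_j=ye^{\theta j/L}$ for $0\le j\le L$, and let $r_{L+1}=r_L=1$. Define
$$\Delta_j=r_j^2-r_{j-1}^2,\quad \beta_j=\frac{2y}{r_j+r_{j-1}}\quad(1\le j\le L),\qquad \Delta_{L+1}=1-2\ell,\quad\beta_{L+1}=y .$$
With $\beta_0=1$ and $\beta_{L+2}=0$, the sequence $\beta_j$ is strictly decreasing.

Take independent Gaussian vectors $\xi_j\sim\mathcal N(0,\Delta_jI_d/d)$ for $1\le j\le L+1$, and let $z=\sum_j\beta_j\xi_j$. For $0\le j\le L+1$ set
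$$c_j=\sum_{i\le j}\xi_i,\qquad \sigma_j=\frac{2y-r_j}{r_j},\qquad x_j=c_j+\frac{c_j-z}{\sigma_j},\qquad p_j=\frac{(\beta_j-\beta_{j+1})(2y-r_j)}{y(1-\ell)} .$$
Let $x'_j$ be $x_j$ with all $\xi_i$, $i>j$, resampled. Finally, write
$$\sigma=2y-1,\qquad \pi=(1-2\ell)\Big(1+\frac1\sigma\Big),\qquad W=\frac{4y^2\ell}{1-\ell}.$$

**Lemma 3.** *(i) The $p_j$ are positive and sum to $1$, with $p_{L+1}=\sigma/(1-\ell)$. Moreover, $\sum_{i<j}p_ip_j\,\mathbb E\|x_i-x_j\|^2=W$.*

*(ii) $\mathbb E\|x'_j-c_{L+1}\|^2$ equals $2-2\ell$ for $j\le L$, and $2-2\ell-\pi$ for $j=L+1$.*

**Proof.** For $1\le j\le L$ we have $(r_j-r_{j-1})/(r_j+r_{j-1})=\ell/(2L)$. Let $d_j=\mathbb E\|c_j-z\|^2$. Then
$$d_0=\sum_j\beta_j^2\Delta_j=2y^2\ell+y^2(1-2\ell)=y^2,\qquad d_j-d_{j-1}=(1-2\beta_j)\Delta_j .$$
For $j\le L$ this increment equals $(2y-r_j)^2-(2y-r_{j-1})^2$. Therefore
$$d_j=(2y-r_j)^2\quad(j\le L),\qquad d_{L+1}=\sigma^2-\sigma(1-2\ell).$$

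(i) Summation by parts gives $\sum_j(\beta_j-\beta_{j+1})r_j=y+y\ell$, so $\sum_jp_j=1$. It also gives $\sum_j(\beta_j-\beta_{j+1})(c_j-z)=0$. Since $x_j-z=\frac{2y}{2y-r_j}(c_j-z)$, the $p$-weighted mean of the $x_j$ is $z$. By (F1), the sum in question is
$$\sum_jp_j\,\mathbb E\|x_j-z\|^2=4y^2\Big(1-p_{L+1}\frac{1-2\ell}{\sigma}\Big)=W .$$

(ii) The vectors $x'_j-c_j$ and $c_{L+1}-c_j$ are independent and centered. So the mean square is $d_j/\sigma_j^2+\sum_{i>j}\Delta_i$. For $j\le L$ this is $r_j^2+(1-r_j^2)+(1-2\ell)$. For $j=L+1$ it is $1-(1-2\ell)/\sigma=2-2\ell-\pi$. □

Divide the $k$ blocks into consecutive *phases* $0,\dots,L+1$. Phase $j\le L$ has $\lfloor p_jk\rfloor$ blocks, and the last phase has the remaining $q\ge p_{L+1}k$ blocks. Every planted candidate of phase $j$ carries the vector $x_j$. We include $\xi_j$ in the variable $Z_t$ of the last block of phase $j-1$. Each decoy of phase $j$ then carries a copy of $x'_j$.

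### C. The Node Sets

Put
$$s=\frac{1-\ell}y,\qquad \hat a=\frac s{1+s},\qquad Q=q+\sqrt q,\qquad A_i=\Big(1-\frac iQ\Big)^{1/(1+s)}\quad(0\le i\le q).$$
Take a star with $M$ leaves. The variable $Z_t$ of the $i$-th block of the last phase consists of one independent bit per leaf, equal to $1$ with probability $1-A_i/A_{i-1}$. The planted candidate of that block contains the leaves whose first $1$ occurs in that block. Candidates of earlier phases contain none of these leaves.

The planted candidates together cover each leaf with probability $1-A_q$, which tends to $1$ as $k$ grows.

**Lemma 4.** *A fixed set of decoys, of which $u$ lie in the last phase, covers each leaf with probability at most $\hat a^2+\dfrac{u}{q(1+s)^2}$.*

**Proof.** Couple the leaf's bits with a uniform $U\in(0,1]$, so that its first $i-1$ bits vanish exactly when $U\le A_{i-1}$. Suppose $u_i$ of the decoys lie in the $i$-th block of the last phase. Given $U$, they cover the leaf with probability $1-e^{-\Psi}$, where
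$$\Psi=\sum_iu_i\ln(A_{i-1}/A_i)\,\mathbf 1[U\le A_{i-1}].$$
For every $w>0$ we have $1-e^{-\Psi}\le1-w+w\ln w+w\Psi$. Take $w=U^s$. The first three terms have expectation $1-\frac1{1+s}-\frac s{(1+s)^2}=\hat a^2$. In the expectation of the last term, the coefficient of $u_i$ is
$$\ln\frac{A_{i-1}}{A_i}\cdot\frac{A_{i-1}^{1+s}}{1+s}\le\frac{Q-i+1}{(1+s)^2\,Q\,(Q-i)}\le\frac{1+1/\sqrt q}{(1+s)^2Q}=\frac1{q(1+s)^2}.\qquad\square$$

Every candidate also contains the center of the star, and a nonempty subset of $O(\log n)$ additional leaves that encodes its position. This makes the candidates distinct connected subgraphs and reveals nothing about the planted positions.

### D. Proof of Theorem 1

Define
$$F=p_{L+1}\,\pi\,(1+s)^2=\frac{2(1-2\ell)(1+s)^2}{s},\qquad \hat b=\frac{1-\ell}{2y^2}.$$
Since $(\hat a-\hat a^2)F=2(1-2\ell)$ and $\hat bW=2\ell$, we have
$$\hat a^2F+2-2\ell=\hat aF+\hat bW.\tag{1}$$

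*Choice of parameters.* Let $\alpha\in(0,1)$. We choose $\theta$ and $L$ so that
$$aF+bW>\hat aF+\hat bW.\tag{2}$$
As $L\to\infty$, we have $(\hat a,\hat b)\to(a_\theta,b_\theta)$. It suffices to satisfy (2) in this limit for some $\theta\in(0,1/2)$.

- If $a>1/2$, take $\theta$ near $0$, where $F\to8$ and $W\to0$.
- If $b>e/4$, take $\theta$ near $1/2$, where $F\to0$ and $W\to4/e$.
- Otherwise the hypothesis gives $b=b_{\theta'}$ and $a>a_{\theta'}$ for some $\theta'\in(0,1/2]$. Take $\theta$ slightly below $\theta'$.

*Scaling.* A candidate carrying $x$ gets the embedding $(\rho x,1)$, where $(1-\alpha)k^2\rho^2/2=\alpha/F$. For bounded $x,x'$, the cosine distance is $\rho^2\|x-x'\|^2/2+O(\rho^4)$. Thus, for at most $k$ candidates with bounded vectors,
$$\frac F\alpha\,\mathsf{DivS}(S)=F\cdot\mathsf{NCS}(S)+\frac1{k^2}\sum_{\{x,x'\}\subseteq S}\|x-x'\|^2+O(k^{-2}).\tag{3}$$

*Concentration.* Fix a small constant $\gamma>0$. Given the planted positions, call the instance *regular* if the following hold.

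- The squared norms of all $x$ and $x-c_{L+1}$ with $x$ in the stream, and of all $x_i-x_j$, are within $\gamma$ of their means.
- For every set of at most $k$ candidates, $\mathsf{NCS}$ is within $\gamma$ of the probability that the set covers a given one of the $M$ leaves.

The first condition concerns $O(n)$ isotropic Gaussian vectors of bounded mean square. The second concerns at most $(n+1)^k$ sets, and the leaves are independent. Gaussian concentration and Hoeffding's inequality show that suitable $d=O(\log n)$ and $M=O(k\log n)$ make the instance regular with probability at least $1/2$.

*The gap.* Consider a regular instance with $k$ large. For the planted set, the two main terms of (3) are $F-O(\gamma)$ and $W\pm O(\gamma)$, by Lemma 3(i).

Now let $S$ consist of at most $k$ decoys, $u$ of them in the last phase. Apply Lemma 4 to the first term of (3). Apply (F1) with center $c_{L+1}$, and Lemma 3(ii), to the second. This bounds (3) by
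$$\hat a^2F+\frac{Fu}{q(1+s)^2}+(2-2\ell)-\frac{\pi u}k+O(\gamma)\ \le\ \hat aF+\hat bW+O(\gamma),$$
where we used $q\ge p_{L+1}k$ and (1).

On a regular instance, (3) is bounded by a constant for every solution. So, by (2) and for small $\gamma$, an $(a,b)$-approximation must output a planted position with probability $\Omega(1)$. Lemma 2 gives $\mu=\Omega(N/k^2)=\Omega(n/k^3)$.

For $\alpha=0$, take $\theta=1/2$ and $\rho=1/k$, and omit the coverage term. After scaling, decoys have value at most $2-2\ell+O(\gamma)$, and the planted set has value $W\pm O(\gamma)$. Since $(2-2\ell)/W\to e/4$ as $L\to\infty$, the same conclusion follows.

In both cases the gap survives rounding all coordinates to $O(\log n)$ bits. □

## IV. Attaining the Trade-off

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for all $\alpha\in[0,1]$, $\theta\in[0,1/2]$, $\epsilon\in(0,1)$ and $k\ge C\epsilon^{-5}$. A deterministic one-pass algorithm stores $k\cdot2^{\mathrm{poly}(1/\epsilon)}$ candidates, and the best set $S$ of at most $k$ stored candidates satisfies*
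$$\mathsf{DivS}(S)\ge(1-\epsilon)\big(a_\theta f(O)+b_\theta D(O)\big)\quad\text{for all }|O|\le k .$$
*The same holds for any monotone submodular $f$ with $f(\emptyset)=0$ that can be evaluated on sets of stored candidates and the current candidate.*

The idea is to split the discarded members of $O$ into consecutive groups and to replace each group by stored substitutes. Early groups receive more substitutes than late ones. This helps diversity and costs coverage, and $\theta$ sets the balance.

Write $a=a_\theta$ and $b=b_\theta$. Let $\delta\le1/10$ be a small constant multiple of $\epsilon$, with $1/\delta$ an integer. Assume $k\ge20/\delta^5$, and set
$$J=10/\delta^4,\qquad q=\lceil k/(J-1)\rceil,\qquad B=2q/\delta .$$
Then $qJ\le(1+\delta)k$ and $4q\le B\le\delta^3k/2$. Notation in this section is independent of Section III.

### A. The Substitution Schedule

**Lemma 6.** *There are numbers $2\ge s_1\ge\dots\ge s_J\ge s_\theta>1/2$ with average $1$, and $h_1,\dots,h_J\in(0,4]$, such that for all $j$ and all vectors $v,v'$,*
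$$b\|v+v'\|^2\le s_j\|v\|^2+h_j\|v'\|^2.\tag{4}$$
*Moreover, with $T_j=q\sum_{i\le j}s_i$, $w_j=qh_j$, $H_j=\sum_{i\le j}w_i$ and $H=H_J$,*
$$T_j\ge H_j(1-H_j/H).\tag{5}$$

**Proof.** Let $y=e^{-\theta}$ and $\sigma(u)=\max\{1-2u,\,2y-1\}$ for $u\in[0,1]$. Direct integration gives
$$\int_0^1\sigma=y^2,\qquad\int_0^1\frac\sigma{1+\sigma}=\frac{1-\theta}2=by^2 .$$
Hence $t(u)=\frac1{by^2}\int_0^u\frac{\sigma}{1+\sigma}$ is an increasing bijection of $[0,1]$.

Regard $s=b(1+\sigma)$ and $h=b(1+1/\sigma)$ as functions of $t$. They satisfy (4) pointwise. The function $s$ is nonincreasing and goes from $2b<2$ to $2yb=s_\theta$. Also $h\le\frac e4\big(1+\frac1{2e^{-1/2}-1}\big)<4$.

We have $h\,dt=du/y^2$ and $s\,dt=\sigma\,du/y^2$. Therefore $\int_0^1s\,dt=1$, and
$$\int_0^{t(u)}h\,dt=\frac u{y^2},\qquad\int_0^{t(u)}s\,dt\ge\frac{u(1-u)}{y^2}.$$
Take $s_j$ and $h_j$ to be the averages of $s$ and $h$ over $t\in[(j-1)/J,\,j/J]$. □

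### B. The Algorithm

**Buffer and scale.** The algorithm keeps the set $K$ of the first $k$ candidates and moves the origin to their mean, which does not change $D$. Shorter streams are stored entirely. Let
$$\Lambda=\max_{|Y|\le k}\Big(f(Y)+\sum_{x\in Y}\|x\|^2\Big).$$
Then $\mathrm{OPT}\le\Lambda\le6\,\mathrm{OPT}$. The first inequality follows from (F1). For the second, the pairs that meet $K$ give $D(Y\cup K)\ge\sum_{x\in Y\cup K}\|x\|^2$. A random $k$-subset of $Y\cup K$ keeps each element and each pair with probability at least $1/6$. We may assume $\Lambda>0$.

The function that defines $\Lambda$ is monotone submodular. For such functions, the deterministic algorithm of [3] maintains a $1/4$-approximate solution for every prefix with $O(k)$ stored elements. Run it on $K$ and then on the rest of the stream. Let $\nu$ be the largest value it has found so far, including the current arrival.

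For each power of two $\Gamma$ with $\nu\le\Gamma\le4\nu/\delta^2$, we maintain $1/\delta$ *state trees*. They are created when $\Gamma$ enters this range and deleted when it leaves. For each $\Gamma$, a candidate outside $K$ is offered to the trees in order until one of them stores it.

**States.** A state of depth $j\le J$ is a sequence $(X_1,\dots,X_j)$ of disjoint *batches*, each of at most $B$ candidates. The root is the empty sequence. Write $X$ for the union of the batches. The state is *balanced* if $\big||X|-T_j\big|\le\delta k$. Only balanced states of depth less than $J$ have children.

Batch $i$ has a *center* $c_i$. We set $c_1=0$ and let $c_{j+1}$ minimize
$$P_j(m)=3\delta k\|m\|^2+\sum_{x\in X}\|x-m\|^2-R_j-V_j(m),$$
where
$$R_j=\sum_{i\le j}\sum_{x\in X_i}\|x-c_i\|^2,\qquad V_j(m)=\min_z\Big[\sum_{i\le j}w_i\|c_i-z\|^2+(H-H_j)\|m-z\|^2\Big].$$
By (F1),
$$V_j(m)=\frac1H\Big[\sum_{i<i'\le j}w_iw_{i'}\|c_i-c_{i'}\|^2+(H-H_j)\sum_{i\le j}w_i\|c_i-m\|^2\Big].\tag{6}$$
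Every state other than the root has a balanced parent, so $\big||X|-T_j\big|\le2\delta k$ always holds. By (5), the coefficient of $\|m\|^2$ in $P_j$ is
$$\kappa_j=3\delta k+|X|-H_j(1-H_j/H)\ge\delta k .$$
The minimizer therefore exists and is unique.

**Collectors.** When a balanced state of depth $j<J$ is created, it starts one *collector* for each threshold $\tau=0,\ \delta\Gamma/k,\ 2\delta\Gamma/k,\dots$, up to the first value above $10\Gamma/q$. A collector holds a set $Y$, initially empty, and works as follows.

1. While $|Y|<B$, it adds to $Y$ each later candidate $x$ offered to the tree whose *gain*
$$(1-a)\,f(x\mid X\cup Y)+\|x-c_{j+1}\|^2$$
is at least $\tau$. When $|Y|=B$, the collector is *full*.
2. It creates a child state, whose last batch is a copy of $Y$, at the start, on becoming full, and whenever $f(X\cup Y)$ has grown by more than $\delta\Gamma/J$ since its latest child.

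A tree stores every candidate that one of its collectors accepts. At the end, the algorithm returns the best set of at most $k$ stored candidates, including those in $K$.

**Space cost.** While $\Gamma$ is in range, $f(Y)\le4\nu\le4\Gamma$ for every collector. A state thus has $O(J/\delta)$ collectors with $O(J/\delta)$ children each. There are $O(\delta^{-1}\log\delta^{-1})$ trees, so $k\,(J/\delta)^{O(J)}$ candidates are stored. The centers can be recomputed from them.

### C. Quality Guarantee

From now on, $\Gamma$ is the power of two with $\Lambda\le\Gamma<2\Lambda$. Its trees exist at the end of the stream, because then $\Lambda/4\le\nu\le\Lambda$. Every state has $|X|\le2k$, so $f(X)\le2\Gamma$ and $\sum_{x\in X}\|x\|^2\le2\Gamma$.

**Lemma 7.** *For every state of depth $j$ in these trees, $P_j(m)\ge-3\delta\Gamma$ for all $m$. The total gain of its candidates, which equals $(1-a)f(X)+R_j$, is at most $5\Gamma$.*

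**Proof.** By (6), the difference $P_i-P_{i-1}$ vanishes at $c_i$, and its gradient there is $-2v_i$, where
$$v_i=\sum_{x\in X_i}(x-c_i)+\frac{w_i}H\sum_{i'<i}w_{i'}(c_{i'}-c_i).$$
Since $c_i$ minimizes $P_{i-1}$, we get $\min P_i=\min P_{i-1}-\|v_i\|^2/\kappa_i$. Also $\min P_0=0$. By Cauchy–Schwarz, $|X_i|\le B$ and $w_i\le B$,
$$\|v_i\|^2\le2B\sum_{x\in X_i}\|x-c_i\|^2+\frac{2B}H\sum_{i'<i}w_iw_{i'}\|c_{i'}-c_i\|^2 .$$
Put $\eta=-\min P_j$. Summing over $i$ and using (6) gives
$$\eta\le\frac{2B}{\delta k}\big(R_j+V_j(0)\big)\le\delta\big(R_j+V_j(0)\big).$$
On the other hand, $P_j(0)\ge-\eta$ gives $R_j+V_j(0)\le2\Gamma+\eta$. Together these imply $\eta\le3\delta\Gamma$ and $R_j\le3\Gamma$. □

**Proof of Theorem 5.** Fix $O$, and write $\mathrm{val}(O)=af(O)+bD(O)$. This is at most $\Gamma$ for every set of size at most $k$. We show that the output $S$ satisfies
$$\mathsf{DivS}(S)\ge\mathrm{val}(O)-O(\delta)\Gamma.\tag{7}$$
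All randomness below belongs to the analysis.

*Step 1: Preparing $O$.* Suppose some members of $O\setminus K$ arrived before the trees for $\Gamma$ were created. On that prefix, which includes $K$, every set of at most $k$ candidates has $f(Y)+\sum_{x\in Y}\|x\|^2\le4\nu<\delta^2\Gamma$. Replace these members by distinct members of $K\setminus O$.

This lowers $f$ by at most $\delta^2\Gamma$. It changes $\sqrt D$ by at most $2\delta\sqrt\Gamma$, because $\sqrt D$ is a seminorm on tuples of vectors that is bounded by their Euclidean norm. The loss in $\mathrm{val}(O)$ is $O(\delta)\Gamma$.

Next, the $1/\delta$ trees store disjoint sets. By (F2), applied to a random tree, there is a tree whose stored candidates can be deleted from $O$ at a loss of at most $2\delta\Gamma$. Delete them and work in that tree.

Let $A$ be the set of remaining members of $O$ that lie in $K$ or in another tree for $\Gamma$. The other members were offered to our tree and accepted by none of its collectors. Cut them, in arrival order, into groups $O_1,\dots,O_r$ of size $q$, the last possibly smaller. Since $k\le(J-1)q$, we have $r<J$ and $|A|\le(J-r)q$.

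*Step 2: A random path.* Start at the root. Before step $j$ we are at a balanced state of depth $j-1$ that existed before $O_j$ began to arrive. Look at its collectors just after the last member of $O_j$ has been offered. Let $n(\tau)$ be the size of the last batch of the latest child of collector $\tau$.

Collector $0$ is full, since it did not accept the members of $O_j$. So $n(0)=B\ge s_jq$. For the largest threshold, Lemma 7 gives $n(\tau)<q/2<s_jq$. Hence some threshold $\tau_j$, say the least one, satisfies
$$n(\tau_j)\ge s_jq>n(\tau_j+\delta\Gamma/k).$$
Move to the latest child of one of these two collectors, with probabilities chosen so that $\mathbb E|X_j|=s_jq$ given the past. Stop after $r$ steps, or earlier on reaching an unbalanced state. Let $\mathcal E$ be the event that the final state is balanced, in which case it has depth $r$.

The stopped process $|X_1|+\dots+|X_j|-T_j$ is a martingale with variance at most $\sum_jBs_jq\le2kB$. Chebyshev's inequality gives $\Pr[\mathcal E^c]\le2kB/(\delta k)^2\le\delta$.

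Summing over the steps performed, put
$$\Xi=\sum_j\tau_j(|X_j|-s_jq).$$
Then $\mathbb E\,\Xi=0$. Every member of $X_j$ has gain at least $\tau_j$, so $\Xi\le5\Gamma$ by Lemma 7.

Call $j$ *certified* if step $j$ is performed and the chosen collector is not full at the moment considered. A full collector gives $|X_j|=B$, which has conditional probability at most $s_jq/B\le\delta$. Let $O^\circ$ be the union of $A$ and the certified groups. It misses each member of $O$ with probability at most $2\delta$, so (F2) gives
$$\mathbb E\,\mathrm{val}(O^\circ)\ge(1-4\delta)\,\mathrm{val}(O).\tag{8}$$

*Step 3: Paying for the certified groups.* Assume $\mathcal E$, and let $X$ be the union of the final state's batches. Let $j$ be certified, and let $Y\supseteq X_j$ be the content of the chosen collector at the moment considered.

That collector rejected every member of $O_j$ for having too small a gain. By the rule for creating children, $f(Y\mid X_1\cup\dots\cup X_j)\le\delta\Gamma/J$. Submodularity therefore gives
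$$(1-a)f(O_j\mid X)+\sum_{o\in O_j}\|o-c_j\|^2\le q\Big(\tau_j+\frac{\delta\Gamma}k\Big)+\frac{\delta\Gamma}J .$$
Multiply by $s_j$ and use $s_j(1-a)\ge s_\theta(1-a)=a$. Write $\sum'$ for sums over certified $j$. Since $\sum_j\tau_j|X_j|$ is at most the total gain,
$$a\sum\nolimits'f(O_j\mid X)+\sum\nolimits's_j\sum_{o\in O_j}\|o-c_j\|^2\le(1-a)f(X)+R_r-\Xi+4\delta\Gamma.\tag{9}$$

*Step 4: A fractional solution.* Let $\bar s$ and $\bar h$ be the averages of $s_j$ and $h_j$ over $j>r$. They satisfy (4). The $s_j$ are nonincreasing with average $1$, so $a\le s_\theta\le\bar s\le1$. Also
$$\bar s|A|\le T_J-T_r,\qquad \bar h|A|\le H-H_r .$$
The sets $X$ and $A$ are disjoint by Step 1. Give weight $1$ to each member of $X$ and weight $\bar s$ to each member of $A$. If the total is below $k$, raise weights on $K$, keeping them at most $1$, until it equals $k$.

The resulting weights $\omega$ satisfy $k\le|\omega|\le(1+2\delta)k$. Their support has at most $4k$ members, so their mean $m$ satisfies $k\|m\|^2\le\sum_x\omega_x\|x\|^2\le4\Gamma$. Lemma 7 now gives
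$$R_r+V_r(m)\le\sum_{x\in X}\|x-m\|^2+15\delta\Gamma.\tag{10}$$

Let $z$ attain the minimum in $V_r(m)$. Apply (4) to $o-z=(o-c_j)+(c_j-z)$ for $o$ in a certified group $O_j$, and to $o-z=(o-m)+(m-z)$ for $o\in A$. By (F1),
$$bD(O^\circ)\le\sum\nolimits's_j\sum_{o\in O_j}\|o-c_j\|^2+\bar s\sum_{o\in A}\|o-m\|^2+V_r(m).$$
Monotonicity and submodularity give
$$af(O^\circ)\le af(X)+\bar sf(A\mid X)+a\sum\nolimits'f(O_j\mid X).$$
Adding these two inequalities and using (9) and (10), we obtain
$$\mathrm{val}(O^\circ)+\Xi\le\Phi+19\delta\Gamma,\qquad\text{where }\ \Phi=f(X)+\bar sf(A\mid X)+\sum_x\omega_x\|x-m\|^2 .\tag{11}$$

*Step 5: Rounding.* Sample each stored $x$ independently with probability $\omega_x$. If more than $k$ are sampled, keep a uniformly random $k$ of them. Given that one or two specified candidates are sampled, the expected excess over $k$ is at most $2\delta k+2+\sqrt{2k}\le3\delta k$. So each candidate is kept with probability at least $(1-6\delta)\omega_x$, and each pair with probability at least $(1-6\delta)\omega_x\omega_{x'}$.

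Use (F2) with $X$ ordered first and $A$ next, and use (F1) with $|\omega|\ge k$. The sample has expected value at least $(1-6\delta)\Phi$. The output $S$ is at least as good, and $\mathsf{DivS}(S)\le\Gamma$. Hence $\Phi\le\mathsf{DivS}(S)+O(\delta)\Gamma$.

By (11), on $\mathcal E$ we have $\mathrm{val}(O^\circ)+\Xi\le\mathsf{DivS}(S)+O(\delta)\Gamma$. Outside $\mathcal E$, the left side is at most $6\Gamma$, and this happens with probability at most $\delta$. Taking expectations and using $\mathbb E\,\Xi=0$ and (8) proves (7).

Finally, $\Gamma\le12\,\mathrm{OPT}$ and $a,b>0.45$. Applying (7) to an optimal set shows that $\mathsf{DivS}(S)\ge\mathrm{OPT}/3$ for small $\delta$. The error in (7) is therefore $O(\delta)\,\mathsf{DivS}(S)$, which gives the theorem. □

A ratio of $c$ in the usual sense is the same as a $(c,c)$-approximation. Theorems 1 and 5 thus also determine the best single ratio.

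**Corollary 8.** *For arbitrary embeddings and unrestricted running time, consider one-pass algorithms whose memory is polynomial in $k$, $\log n$ and the size of one candidate. As $k\to\infty$, their best ratio for $\mathsf{DivS}$ tends to $1/2$ for each fixed $\alpha\in(0,1)$, and to $e/4$ for $\alpha=0$.*

Better ratios hold when the cosine term carries a fixed share of the optimum. For example, if it carries at least half, then $\theta=0.42$ gives ratio $0.57-\epsilon$.

## V. Conclusion

For large $k$ and arbitrary embeddings, the pairs $(a_\theta,b_\theta)$ are exactly the best one-pass guarantees for the diversification objective of [1] under a size constraint. The ratio $1/2-\epsilon$ stated there is attainable, although not by a deterministic rule that only adds candidates. The cosine coefficient can be raised as far as $e/4$, and each increase has a determined cost in coverage. The best guarantees for small $k$, and for embeddings produced by a specific method, remain open.
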